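# A Short Proof of Covariance Vanishing in Deep State-Space Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Emzir, and Särkkä (2021) showed that a Gaussian filter, applied to a class of state-space deep Gaussian processes, eventually stops learning the magnitude process: its estimate of the covariance between the signal and the magnitude tends to zero. We give a short proof of this theorem. The idea is to add an independent Gaussian vector to the initial condition so as to cancel its covariance. This shows that every prediction step multiplies the covariance by an explicit factor that is uniformly smaller than one. The proof needs neither a lower bound on the signal variance nor a condition on the measurement noise, and it gives a sharp exponential rate. It also covers rapidly growing noise variances, which the original statement permits but the original argument does not handle.

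## 1 Introduction

In a state-space deep Gaussian process (DGP), the length scale and magnitude of a signal are themselves random processes, and the whole hierarchy solves a system of stochastic differential equations (SDEs). Regression is then a filtering and smoothing problem. Gaussian filters (Ito and Xiong, 2000) solve it approximately and cheaply, but they update a hidden component only through its covariance with the measurement.

This is a known obstacle in volatility estimation. Grothe and Singer (2006) and Grothe (2012) observe that a parameter of the diffusion coefficient is typically uncorrelated with the measurements, and they modify the filter accordingly. Zhao et al. (2021, Theorem 1) show that, for a class of DGPs, even an initially non-zero covariance disappears in the limit. The result is presented again by Zhao (2021, Section 4.8).

The argument of Zhao et al. (2021), which is the only one we know of, obtains the decay from the measurement updates. It therefore needs a uniform lower bound on the predicted variance of the signal. That bound is derived from Itô's formula, a non-linear differential inequality, a linearization with two auxiliary parameters, and an integrating factor. We obtain the decay from the predictions instead, so the variance does not have to be estimated at all.

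Two ingredients are shared with the original work. Our Lemma 1 is a compact form of a covariance formula in the proof of their Lemma 1, and we prove it here directly. Writing the update as multiplication by a factor $M_k$ is also their step.

This note makes three contributions. 1) We prove the theorem by one covariance identity and one perturbation of the initial condition. 2) We remove two of its five assumptions and obtain a sharp rate. 3) We close a gap in the original proof concerning unbounded noise variances.

## 2 Analysis of the Gaussian Filter Covariance

Section 2.1 fixes the model and the notation. In Section 2.2 we first show that the Wiener processes contribute nothing to the predicted covariance (Lemma 1). We then recall the filter (Algorithm 1) and prove the main result (Theorem 1).

### 2.1 Setting and Assumptions

The signal $f$ and the magnitude process $u_\sigma$ solve

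$$
\begin{aligned}
\mathrm df(t)&=\mu(u_\ell(t))\,f(t)\,\mathrm dt+\theta(u_\ell(t),u_\sigma(t))\,\mathrm dW_f(t),\\
\mathrm du_\sigma(t)&=a(u_v(t))\,u_\sigma(t)\,\mathrm dt+b(u_v(t))\,\mathrm dW_\sigma(t),
\end{aligned}
\tag{1}
$$

for $t\ge t_0$. The parent processes $u_\ell$ and $u_v$ are independent of each other. The Wiener processes $W_f$ and $W_\sigma$ are independent of each other and of the collection formed by the parents and the initial condition. The measurements are $y_k=f(t_k)+r_k$, where $r_k\sim\mathcal N(0,R_k)$ and $t_k=t_0+k\,\Delta t$ with $\Delta t>0$.

We list the assumptions of Zhao et al. (2021) with their numbering. Theorem 1 uses only the first three.

**Assumption 1.** The coefficients and initial conditions are such that (1) has a solution, and $\mu$ and $a$ are negative.

**Assumption 2.** The variables $f(t_0)$, $u_\sigma(t_0)$, and $f(t_0)u_\sigma(t_0)$ are square integrable.

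**Assumption 3.** For some constants $C_\mu,C_a<0$, almost surely $\mu(u_\ell(t))\le C_\mu$ and $a(u_v(t))\le C_a$.

**Assumption 4.** For some constants $C,C_\theta>0$ and almost every $t$, we have $\mathbb E[(\mu(u_\ell(t))f(t))^2]\le C$ and $C_\theta\le\mathbb E[\theta^2(u_\ell(t),u_\sigma(t))]<\infty$.

**Assumption 5.** Either $R_k\ge C_R>0$ for all $k$, or some $R_k$ is zero.

A filter repeatedly restarts (1), at some time $s$, from a square-integrable *starting pair* $(f(s),u_\sigma(s))=(X,Y)$. As in the original work, we write

$$
\operatorname{Cov}[f(t),u_\sigma(t)](c)
$$

for the covariance at time $t$ of a solution whose starting pair has covariance $c$. The notation presupposes that the solution and this covariance exist.

Zhao et al. (2021) do not specify the class of starting pairs, and we need not choose one. It may consist of all pairs with the moments in Assumption 2, of the Gaussian pairs, of the pairs jointly Gaussian with the parents, or of the pairs independent of the parents. We use only a property common to these classes: adding an independent centred Gaussian vector to a starting pair gives a starting pair. In particular, $(X,Y)$ may depend on the parents.

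### 2.2 Main Results

For a prediction from time $s$ to time $t$, put

$$
A(t)=\exp\int_s^t\mu(u_\ell(r))\,\mathrm dr,\qquad
B(t)=\exp\int_s^t a(u_v(r))\,\mathrm dr,
$$

and abbreviate $A=A(t)$ and $B=B(t)$. These variables lie in $(0,1]$ and are functions of the parents alone.

**Lemma 1.** *Under Assumption 1, the solution started from $(X,Y)$ satisfies*

$$
\operatorname{Cov}[f(t),u_\sigma(t)]=\operatorname{Cov}[AX,BY].
$$

*Proof.* Variation of constants gives

$$
\begin{aligned}
f(t)&=AX+A\int_s^t\frac{\theta(u_\ell(r),u_\sigma(r))}{A(r)}\,\mathrm dW_f(r),\\
u_\sigma(t)&=BY+B\int_s^t\frac{b(u_v(r))}{B(r)}\,\mathrm dW_\sigma(r).
\end{aligned}
$$

Condition on $(X,Y,u_\ell,u_v,W_\sigma)$. This fixes $u_\sigma$, and the first integral becomes a Wiener integral of a deterministic function, so $f(t)$ has conditional mean $AX$. Likewise, conditioning on $(X,Y,u_\ell,u_v)$ fixes $AX$ and gives $u_\sigma(t)$ the conditional mean $BY$. Two uses of the tower property yield

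$$
\operatorname{Cov}[f(t),u_\sigma(t)]=\operatorname{Cov}[AX,u_\sigma(t)]=\operatorname{Cov}[AX,BY].\qquad\square
$$

The filter under study predicts exactly and then applies the Kalman update.

**Algorithm 1** (Zhao et al., 2021). Let $P_0^{f,\sigma}=\operatorname{Cov}[f(t_0),u_\sigma(t_0)]$ and $P_0^{f,f}=\operatorname{Var}[f(t_0)]$. For $k=1,2,\ldots$, run (1) from $t_{k-1}$ to $t_k$, from a starting pair with $\operatorname{Cov}[X,Y]=P_{k-1}^{f,\sigma}$ and $\operatorname{Var}[X]=P_{k-1}^{f,f}$. Let $\bar P_k^{f,\sigma}$ and $\bar P_k^{f,f}$ be the resulting values of $\operatorname{Cov}[f(t_k),u_\sigma(t_k)]$ and $\operatorname{Var}[f(t_k)]$. Then set

$$
P_k^{f,\sigma}
=\bar P_k^{f,\sigma}-\frac{\bar P_k^{f,f}\,\bar P_k^{f,\sigma}}{\bar P_k^{f,f}+R_k}
=M_k\,\bar P_k^{f,\sigma},
\qquad
M_k=\frac{R_k}{\bar P_k^{f,f}+R_k}\in[0,1],
\tag{2}
$$

and $P_k^{f,f}=M_k\bar P_k^{f,f}$.

The next statement contains Theorem 1 of Zhao et al. (2021), which also imposes Assumptions 4 and 5 and asserts only the limit.

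**Theorem 1.** *Let Assumptions 1 to 3 hold, and suppose that*

$$
\big|\operatorname{Cov}[f(t),u_\sigma(t)](c)\big|\le|c|\quad\text{for all }c\in\mathbb R.
\tag{3}
$$

*Then the output of Algorithm 1 satisfies*

$$
|P_k^{f,\sigma}|\le e^{(C_\mu+C_a)\,k\,\Delta t}\,|P_0^{f,\sigma}|.
\tag{4}
$$

*In particular, $\lim_{k\to\infty}P_k^{f,\sigma}=0$.*

*Proof.* Let $(X,Y)$ be the starting pair of step $k$, and let $c=P_{k-1}^{f,\sigma}$ be its covariance. Take a standard normal variable $Z$ independent of everything else. The starting pair $(X+Z,\,Y-cZ)$ has covariance zero, so by (3) its predicted covariance is zero too. By Lemma 1,

$$
0=\operatorname{Cov}[A(X+Z),\,B(Y-cZ)]=\operatorname{Cov}[AX,BY]-c\,\mathbb E[AB],
$$

where the terms linear in $Z$ vanish because $Z$ is independent and centred. By Lemma 1 again, this says that

$$
\bar P_k^{f,\sigma}=\mathbb E[AB]\,P_{k-1}^{f,\sigma}.
\tag{5}
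$$

Assumption 3 gives $0<AB\le e^{(C_\mu+C_a)\Delta t}$, and (2) gives $|P_k^{f,\sigma}|\le|\bar P_k^{f,\sigma}|$. Iterating proves (4). $\square$

**Remark 1.** Hypothesis (3) was used only at $c=0$. If the starting pairs are independent of the parents, it holds automatically, since Lemma 1 then gives the predicted covariance $\mathbb E[A]\,\mathbb E[B]\,c$. For dependent starting pairs it is a real restriction.

**Remark 2.** The Kalman gain of $u_\sigma$ is $K_k=\bar P_k^{f,\sigma}/(\bar P_k^{f,f}+R_k)$. Under Assumption 5 it also vanishes, again with no variance bound. If $R_k\ge C_R$ for all $k$, then $|K_k|\le|P_k^{f,\sigma}|/C_R$ by (2). If $R_j=0$, then (2) and (5) give $K_k=0$ for all $k>j$.

The following example shows that the rate is sharp and that the updates alone need not produce the decay.

**Example 1.** Take $\mu=a=-1$, $\theta=b=1$, $R_k=2^k$, and a centred Gaussian initial condition with $P_0^{f,f}=1$ and $P_0^{f,\sigma}\neq0$. Assumptions 1 to 5 and hypothesis (3) all hold. By induction,

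$$
\bar P_k^{f,f}=e^{-2\Delta t}P_{k-1}^{f,f}+\tfrac12\big(1-e^{-2\Delta t}\big)\le1,
$$

so $M_k\ge\exp(-2^{-k})$. Equations (2) and (5) now give

$$
P_k^{f,\sigma}=e^{-2k\Delta t}\,P_0^{f,\sigma}\prod_{i=1}^kM_i,
\qquad
\prod_{i=1}^kM_i\ge e^{-1}.
$$

Thus the exponent in (4) cannot be improved. Moreover, the original proof concludes by asserting that $\prod_{i\le k}M_i\to0$, which fails here. That step needs a restriction on the growth of $R_k$, whereas Assumption 5 bounds $R_k$ only from below.

## 3 Conclusion

We have shown that the covariance between the signal and its magnitude process vanishes because of the prediction step. Once predictions keep uncorrelated pairs uncorrelated, they multiply every covariance by $\mathbb E[AB]$, and an update can only shrink it further. This proves the theorem of Zhao et al. (2021) with an exponential rate and without Assumptions 4 and 5. As in the original theorem, the predictions are exact, and errors from linearization or numerical integration are not analysed.

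## Appendix A: A Weaker Form of Hypothesis (3)

This appendix is not used in the proof of Theorem 1. The original argument invokes (3) only for the starting pairs that the filter actually visits, that is, in the form

$$
|\bar P_k^{f,\sigma}|\le|P_{k-1}^{f,\sigma}|\quad\text{for all }k.
\tag{6}
$$

We determine exactly when this weaker condition suffices. Part (i) below recovers the case that the original argument does establish. Part (ii) shows that the theorem becomes false if (3) is taken to mean only (6), so a proof of the full statement has to use more.

**Proposition 1.** *Adopt the convention $1/0=\infty$.*

*(i) Suppose that (6) holds and that every prediction satisfies Assumptions 1 and 4 with the same constants. If $\sum_k1/R_k=\infty$, then $P_k^{f,\sigma}\to0$.*

*(ii) If $\sum_k1/R_k<\infty$, there are a model satisfying Assumptions 1 to 5 and Gaussian starting pairs for which (6) holds but $P_k^{f,\sigma}\not\to0$.*

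*Proof.* (i) Let $h=\min\{\Delta t,\,C_\theta/(4C)\}$ and write $f(t_k)=S+D$, where

$$
S=f(t_k-h)+\int_{t_k-h}^{t_k}\theta\,\mathrm dW_f,\qquad D=\int_{t_k-h}^{t_k}\mu f\,\mathrm dr.
$$

Condition on all inputs except the increments of $W_f$ after $t_k-h$. The law of total variance gives $\operatorname{Var}[S]\ge C_\theta h$. Also, $\mathbb E[D^2]\le Ch^2\le C_\theta h/4$ by the Cauchy–Schwarz inequality. The triangle inequality for standard deviations now gives $\bar P_k^{f,f}\ge q:=C_\theta h/4$. Hence, by (2) and (6),

$$
|P_k^{f,\sigma}|\le\frac{|P_0^{f,\sigma}|}{\prod_{i\le k}(1+q/R_i)}\le\frac{|P_0^{f,\sigma}|}{1+q\sum_{i\le k}1/R_i}\longrightarrow0.
$$

(ii) Here $C_R=\inf_kR_k>0$. Let $u_\ell(t)\equiv G$ be a standard normal variable, and take $\mu(u)=-1-(1+u^2)^{-1}$, $a=-1$, and $\theta=b=1$. Then $B=e^{-\Delta t}$, and $A$ is a strictly increasing function of $G^2$. Therefore

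$$
\lambda=\frac{B^{-1}-\mathbb E[A]}{\operatorname{Cov}[A,G^2]}>0.
$$

Let $\Sigma$ be a covariance matrix with off-diagonal entry $c>0$ and $\Sigma\succeq2\lambda cI$. It is realized by $(X,Y)=\sqrt{\lambda c}\,(G,G)+V$ for a suitable centred Gaussian vector $V$ independent of $G$. For this pair,

$$
\operatorname{Cov}[AX,BY]=B\big(c\,\mathbb E[A]+\lambda c\operatorname{Cov}[A,G^2]\big)=c,
$$

so (6) holds with equality. Since $A$ is even in $G$, all means remain zero when the data are $y_k=0$.

We check that this choice is available at every step. The additive noise makes every predicted covariance matrix at least $vI$, where $v=\int_0^{\Delta t}e^{-4r}\,\mathrm dr$. The Kalman update adds $\operatorname{diag}(1/R_k,0)$ to the inverse of this matrix. Every updated matrix is therefore at least $wI$, where $w=(1/v+1/C_R)^{-1}<1/4$. Start with unit variances and $0<P_0^{f,\sigma}\le\min\{1/2,\,w/(2\lambda)\}$. By induction, $0<P_k^{f,\sigma}\le P_0^{f,\sigma}$, and the condition $\Sigma\succeq2\lambda cI$ holds throughout.

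Finally, $\mu\le-1$ keeps $\mathbb E[f^2(t)]\le1$ in every prediction. Thus Assumption 4 holds with $C=4$ and $C_\theta=1$, and $M_k\ge e^{-1/R_k}$. It follows that

$$
P_k^{f,\sigma}=P_0^{f,\sigma}\prod_{i\le k}M_i\ge P_0^{f,\sigma}\exp\Big(-\sum_{i=1}^\infty 1/R_i\Big)>0.\qquad\square
$$
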